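# A Tight 1/7 Barrier for Exact Imbalanced Bisection under Normalized Hierarchical Clustering Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov, Yaroslavtsev and Avdiukhin (AAAI'21) score a hierarchical clustering by its advantage over a random tree. Their best scores come from B++&C, a recursive imbalanced bisection algorithm, and they ask for approximation guarantees for this approach. We determine how much of the optimal advantage it can guarantee when cuts are computed exactly and the cut criterion may be redesigned.

Call a cut *undominated* if no cut with the same part sizes has more similarity inside both parts. For every $\varepsilon>0$ and all large $n$, we construct $n$ unit vectors in $\mathbb R^n$ with the following property. Every tree whose root cut is undominated and has at least $C(\varepsilon)$ items on each side obtains at most $1/7+\varepsilon$ of the optimal advantage, even if it is optimal below the root. The constant is tight, since one suitably reweighted cut obtains $1/7$ on every instance. For a prescribed imbalance $\delta\le1/6$ the tight constant is $\delta^2$. For $n$ vectors in $\mathbb R^d$, under cosine similarity or squared Euclidean distance, B++&C with exact cuts and a tuned imbalance obtains at least $1/6-O(d/n)$.

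## 1 Introduction

Hierarchical clustering (HC) arranges $n$ items as the leaves of a binary tree. Following Dasgupta (2016), its quality is often measured by the similarity objective of Moseley and Wang (2017) (MW) or the distance objective of Cohen-Addad et al. (2019) (CKMM). Polynomial-time algorithms achieve $0.585$ for MW (Alon et al., 2020) and $0.74$ for CKMM (Naumov et al., 2021).

These ratios say little about embedding vectors, where Naumov et al. found that a random tree already scores 85–97%. They therefore introduced *normalized* objectives, which subtract the value of a random tree. The winner in their experiments is B++&C, an extension of the bisection algorithm of Ahmadian et al. (2020). It recursively looks for a minimum cut with parts of relative sizes $1/2\pm\delta$. They left guarantees for imbalanced bisection as an open direction.

One could try to improve B++&C with a better cut solver, a better imbalance, a different cut criterion, or a better algorithm below the root. We find the exact worst-case limit of these improvements taken together.

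The closest earlier results concern the unnormalized objectives. Alon et al. (2020) show that a single bisection earns half of the optimal MW value, which is tight, and two thirds after random completion. Charikar et al. (2019) show that recursive maximum cut is asymptotically no better than random on a small embedded clique. Vainstein et al. (2021) approximate any tree by one of bounded complexity, with an error proportional to the total weight. Such an error can exceed the entire advantage. Advantage over a random solution is a classical measure for constraint satisfaction (Håstad and Venkatesh, 2004; Charikar and Wirth, 2004).

### 1.1 Preliminaries

**Objectives.** Let $V$ be a set of $n\ge3$ items with symmetric real weights $w_{uv}$. These are the similarities for MW and the negated distances for CKMM. We write $w(A)$ for the weight inside $A$ and $w(A,B)$ for the weight between $A$ and $B$. Let $\deg(u)=\sum_{v\ne u}w_{uv}$ and $\deg(A)=\sum_{u\in A}\deg(u)$.

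For a binary tree $T$, let $\mathrm{LCA}(u,v)$ be the smallest cluster containing $u$ and $v$. Under either objective, the value of $T$ minus the expected value of a random tree is
$$\mathrm{adv}(T)=\sum_{u<v}w_{uv}\Big(n-|\mathrm{LCA}(u,v)|-\frac{n-2}{3}\Big).$$
Equivalently, each triple contributes the weight of its last-separated pair minus the mean of its three weights.

The normalized score $\alpha^*(T)$ divides $\mathrm{adv}(T)$ by the sum, over triples, of the largest weight minus the mean weight. With $OPT=\max_T\mathrm{adv}(T)$, the ratio of $\alpha^*(T)$ to the best possible score is therefore $\mathrm{adv}(T)/OPT$.

**Vectors.** Both ratios are unchanged by adding a constant to all weights or multiplying them by a positive number. For any weight matrix $W$ with zero diagonal and small $\eta>0$, the matrix $I+\eta W$ is the Gram matrix of $n$ unit vectors in $\mathbb R^n$. Hence every instance can be realized with cosine similarity, and with squared Euclidean distance.

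**Cuts.** A cut $(A,B)$ of a cluster, with $|A|=a\le b=|B|$, has *imbalance* $\frac12-\frac a{a+b}$. Its *gain* is
$$\mathrm{gain}(A,B)=\tfrac13\big(2b\,w(A)+2a\,w(B)-(a+b-2)\,w(A,B)\big).\tag{1}$$
This is the total contribution of the triples that it splits. So $\mathrm{adv}(T)$ is the sum of the gains of the cuts of $T$.

**Definition 1.1.** A cut $(A,B)$ is *undominated* if no cut $(A',B')$ of the same cluster has $|A'|=|A|$, $w(A')>w(A)$ and $w(B')>w(B)$.

Minimum cuts and maximum-gain cuts with prescribed sizes are undominated. So are sparsest cuts, optimal 2-means splits under squared distances, and optimal solutions of the balanced Max-2-SAT partitioning problem of Naumov et al.

**Lemma 1.2.** A minimum-weight cut with prescribed part sizes has nonnegative gain. Also, if $w(V)=0$, then every cut of $V$ satisfies
$$3\,\mathrm{gain}(A,B)=(n-2|A|)\deg(A)-2(n-1)\,w(A,B).\tag{2}$$

*Proof.* We use the standard local-search argument. Swapping $u\in A$ with $v\in B$ increases the cut weight by
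$$w(u,A\setminus u)+w(v,B\setminus v)-w(u,B\setminus v)-w(v,A\setminus u)\ge0.$$
Summing over $u,v$ gives $3\,\mathrm{gain}(A,B)\ge0$. For (2), substitute $w(B)=-w(A)-w(A,B)$ and $2w(A)=\deg(A)-w(A,B)$ into (1). ∎

**Lemma 1.3** (Alon et al., 2020). If $w(V)=0$, there is an ordering of $V$ whose prefixes $P_k$ satisfy
$$OPT\le-2\sum_{k=1}^{n-1}w(P_k,V\setminus P_k).$$

*Proof.* We recall their argument, which allows signed weights. Order the two children of every node of an optimal tree independently at random. The expected position of an item within any cluster containing it is the midpoint of that cluster. So the expected distance between $u$ and $v$ is $|\mathrm{LCA}(u,v)|/2$. This distance counts the prefixes separating $u$ from $v$. Since $OPT=-\sum w_{uv}|\mathrm{LCA}(u,v)|$, equality holds in expectation. ∎

### 1.2 Our Contributions

**A barrier at 1/7.** Our main result (Theorem 3.1) is an instance on which every undominated root cut with at least $C(\varepsilon)$ items per side irreversibly loses $6/7-\varepsilon$ of the optimal advantage. It uses no complexity assumption. The embedded clique of Charikar et al. defeats one criterion applied at every level. Our construction defeats all the criteria above, under this size condition, after a single step.

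**A matching criterion.** A maximum-gain cut always obtains $1/7$ of the optimal advantage (Theorem 2.1).

**The exact value of a fixed imbalance.** If the root imbalance is a constant $\delta<1/2$, there is also a barrier at $\delta^2$. It is attained asymptotically for $\delta\le1/6$ (Theorem 2.3).

**Guarantees for B++&C.** With exact cuts and any fixed $\delta<1/2$, the minimum-cut criterion has worst-case ratio $0$. With tuned $\delta$ it obtains $1/6-O(d/n)$ on vectors in $\mathbb R^d$, under cosine similarity or squared Euclidean distance (Section 4).

All our guarantees assume exact cuts and make no claim about running time. The barrier does not cover a root cut that removes only a few items, as in the path solution of Naumov et al.'s other algorithm, B2SAT&C. It also does not cover a heuristic that returns a dominated cut.

## 2 Gain and Conquer

We first give the algorithm that matches the barrier, since its analysis is used in the lower bound.

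> **Algorithm 1: Gain and Conquer (G&C)**
>
> 1. If the cluster has one item, return a leaf.
> 2. Find a cut $(A,B)$ of maximum gain, over all part sizes.
> 3. Return the tree with subtrees G&C$(A)$ and G&C$(B)$.

Shift the weights so that $w(V)=0$. By (2), $\mathrm{gain}(A,B)=\tilde w(A,B)$, where
$$\tilde w_{uv}=\tfrac13\big(\deg(u)+\deg(v)-2(n-1)w_{uv}\big).$$
Step 2 is thus an ordinary cut problem with modified weights. The modification has rank at most two, so the inverse kernel trick of Naumov et al. still applies.

**Theorem 2.1.** Let $G$ be the maximum gain of a cut of $V$. For all real weights, $OPT\le(7-5/n)\,G$. In particular, G&C has advantage at least $OPT/7$.

*Proof.* Maximum gains are nonnegative by Lemma 1.2, so the second claim follows from the first. Assume $w(V)=0$.

Fix a set $P$ of size $k\le n/2$, and let $c=w(P,V\setminus P)$ and $D=\deg(P)$. Form $A$ by keeping each item of $P$ independently with probability $\rho$. Using $2w(P)=D-c$, we get
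$$\mathbb E[(n-2|A|)\deg(A)]=\rho D\big(n-2-2\rho(k-1)\big),$$
$$\mathbb E[w(A,V\setminus A)]=\rho^2c+\rho(1-\rho)D.$$
The right side of (2) is at most $3G$ for every $A$, including $A=\emptyset$. Therefore
$$3G\ge-2(n-1)\rho^2c+\rho D\big(2\rho(n-k)-n\big).$$
The choice $\rho=\frac n{2(n-k)}\le1$ cancels the degree term and gives
$$-c\le\frac{6(n-k)^2}{n^2(n-1)}\,G.$$
Apply this to the smaller side of each prefix cut in Lemma 1.3:
$$OPT\le\frac{12\,G}{n^2(n-1)}\sum_{k=1}^{n-1}\Big(\frac n2+\Big|k-\frac n2\Big|\Big)^2.$$
We have $\sum|k-\frac n2|\le\frac{(n-1)^2}4$ and $\sum(k-\frac n2)^2=\frac{n(n-1)(n-2)}{12}$. So the sum is at most $n(n-1)(7n-5)/12$. ∎

Requiring $C$ items on each side does not change the constant.

**Proposition 2.2.** For fixed $C$ and large $n$, some cut with at least $C$ items per side has gain at least $(1-O(C^2/n))\,G$.

*Proof.* Suppose a maximum-gain cut $(A,B)$ has $|A|<C$. Let $\tilde D(X)$ be the sum of the $\tilde w$-degrees in $X$. Each such degree is the gain of a one-item cut, and they sum to zero over $V$. Hence $\tilde D(B)\ge-CG$.

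Let $B'$ be a uniformly random subset of $B$ of size $n-C$. It retains an item with probability $p_1$ and a pair with probability $p_2$, where $1-O(C/n)\le p_2\le p_1\le1$. The expected gain of $(V\setminus B',B')$ is
$$p_1\tilde D(B)-2p_2\tilde w(B)=p_2G+(p_1-p_2)\tilde D(B)\ge(1-O(C^2/n))\,G.\qquad∎$$

**Theorem 2.3.** [Proof in Appendix B] Fix $0\le\delta\le1/6$. For all real weights, some cut with $|A|=\lfloor(1/2-\delta)n\rfloor$ has gain at least $(\delta^2-o(1))\,OPT$ as $n\to\infty$. The error term does not depend on the weights.

## 3 A Tight Lower Bound for Undominated Cuts

To show that $1/7$ is the limit, it is not enough to make every cut have small gain, because later cuts could recover the rest. We therefore add a *lock* to the instance. The lock has almost no effect on the good tree, and it attracts every undominated root cut into a particular configuration. In that configuration, neither side has any further cut of significant gain.

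**Theorem 3.1.** [Proof in Appendix A] For every $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently large $n$, there are two instances with $OPT>0$ and the following properties. Let $T$ be any tree whose root cut is undominated and has at least $C$ items on each side.

1. On the first instance, $\mathrm{adv}(T)\le(1/7+\varepsilon)\,OPT$. The same bound holds for every tree whose root cut has maximum gain, whatever its part sizes.
2. On the second instance, $\mathrm{adv}(T)\le(\delta^2+\varepsilon)\,OPT$, where $\delta$ is the imbalance of the root cut.

Each instance can be realized by unit vectors in $\mathbb R^n$, for MW with cosine similarity and for CKMM with squared Euclidean distance.

Thus the worst-case ratio of G&C is exactly $1/7$. The cuts in Proposition 2.2 and Theorem 2.3 can be chosen to maximize gain for their sizes, which makes them undominated. So part 1 is tight, and part 2 is tight for $\delta\le1/6$.

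## 4 Consequences for B++&C

By *exact B++&C* we mean the following algorithm, with an imbalance $\delta\in[0,1/2)$ and a constant threshold $\theta\le n$. A cluster of size $s\ge\theta$ is split by a minimum-weight cut whose smaller side has $\max(1,\lfloor(1/2-\delta)s\rfloor)$ items. Smaller clusters are handled by average linkage.

**Arbitrary weights.** The reweighting in G&C is essential. The embedded clique of Charikar et al. (2019) defeats the minimum-cut criterion for nearly all imbalances at once.

**Proposition 4.1.** For every $\varepsilon>0$ there is $C$ such that, for all large $n$, some instance has a tree with $\alpha^*=1$, while exact B++&C has $\alpha^*\le\varepsilon$ whenever $(1/2-\delta)n\ge C$.

*Proof.* Let $m$ be a power of two and $C=m^2$. Put weight $-1$ inside a set $K$ of size $m$ and $0$ elsewhere. Removing the items of $K$ one at a time resolves every triple optimally. This gives $\alpha^*=1$ and advantage $\binom m2(n-m)/3$.

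In a cluster of size $s\ge n/m$, both prescribed sides have at least $m$ items. If the cluster contains $k\ge2$ items of $K$, then by induction $k$ is a power of two, and a minimum cut halves them. By (1) its gain is $k(s-k)/6$. These cuts contribute at most $nm\log_2m/6$ in total, and cuts with $k\le1$ contribute nothing. The subtrees on clusters smaller than $n/m$ contribute at most $\binom m2\frac n{3m}$. Hence $\alpha^*=O(\log m/m)$. ∎

**Low-dimensional vectors.** Embedding datasets usually have $d\ll n$. In that regime, tuning $\delta$ gives a constant ratio.

**Theorem 4.2.** For $n$ vectors in $\mathbb R^d$, under squared Euclidean distance or cosine similarity, there is a $\delta$ for which exact B++&C has advantage at least $(1/6-O(d/n))\,OPT$.

*Proof.* Every minimum cut has nonnegative gain by Lemma 1.2. Moseley and Wang (2017) show that average linkage on $s$ items with nonnegative similarities has MW value at least $(s-2)/3$ times the total weight. Shifting the weights does not change average linkage, so its advantage is always nonnegative. It therefore suffices to bound the root gain, and we may assume that $d/n$ is below a small constant.

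Cosine similarity reduces to squared distance between the normalized vectors. Unless all vectors coincide, translate and scale so that $\sum x_u=0$ and $\sum\|x_u\|^2=n$. Put
$$h_u=\|x_u\|^2-1,\qquad w_{uv}=\frac{2n}{n-1}-\|x_u-x_v\|^2.$$
Then $w(V)=0$ and $\deg(u)=-nh_u$. Writing $h(A)$ and $x(A)$ for sums over $A$, we have
$$X(A):=-w(A,B)=(b-a)h(A)+2\|x(A)\|^2-\frac{2ab}{n-1}.$$
Substituting into (2) gives
$$3\,\mathrm{gain}(A,B)=(n-2)X(A)+2n\|x(A)\|^2-\frac{2abn}{n-1}\ge(n-2)X(A)-n^2.\tag{3}$$

We claim that $X^*=\max_AX(A)=\Omega(n^2/d)$. If reals $y_u$ sum to zero, then the sum of the $k$ largest is concave in $k$, and so it is at least $\frac{\min(k,n-k)}{2n}\sum|y_u|$. There are two cases.

- Suppose $\sum|h_u|\ge n$. The $\lfloor n/4\rfloor$ items with largest $h_u$ give $X(A)\ge\Omega(n^2)-O(n)$.
- Otherwise, $\sum\|x_u\|\ge\sum\min(\|x_u\|^2,1)\ge n/2$. Averaging over directions gives a unit vector $g$ with $\sum|\langle x_u,g\rangle|=\Omega(n/\sqrt d)$. The $\lfloor n/2\rfloor$ items with largest projections give $X(A)\ge\Omega(n^2/d)-O(n)$.

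This proves the claim. Choose $\delta$ to match the part sizes of a maximizer of $X$, so that the root cut attains $X^*$. By (3), its gain is at least $(n-O(d))X^*/3$. Lemma 1.3 gives $OPT\le2(n-1)X^*$, which finishes the proof. ∎

The proof bounds the root gain, so it applies to G&C too. Instances on which G&C approaches $1/7$ therefore need dimension $\Omega(n)$.

## 5 Conclusion and Future Work

With exact undominated cuts and at least a large constant number of items on each side of the root, imbalanced bisection can guarantee $1/7$ of the optimal advantage and no more. Reaching this value takes only a degree correction to the cut weights.

We leave open the tight constant for a prescribed imbalance $\delta>1/6$, and the tight constant for $d\ll n$. It would also be useful to know how much is gained by combining cuts with the repeated removal of single items, which the barrier does not cover.

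## Appendix A. The Lower Bound

We prove Theorem 3.1 with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. Assume that $1/\varepsilon$ is a large even integer. All constants in $O(\cdot)$ are absolute.

### A.1 Notation and Proof Outline

The items will be divided into blocks. The weight inside a set will be, up to a small error, a quadratic form in the fractions of the blocks that it contains.

**Three main blocks create the gap.** The main blocks are indexed by $0,1,2$, and block $0$ contains almost all items. The two instances use, respectively,
$$q_0(x)=x_1^2+2x_0x_1-4x_2^2\qquad\text{and}\qquad q_0(x)=-x_2^2.$$
In both cases $|q_0|\le4$ on $[0,1]^3$.

**Marker blocks form the lock.** Let $F=\{0,\varepsilon^2,2\varepsilon^2,\dots,1\}^3$, with elements $f=(f_0,f_1,f_2)$. Every block $i$ has a *type* $\tau(i)\in\{0,1,2\}$ and a *position* $\pi_i\in[0,1]^F$.

- Main block $\tau$ has type $\tau$ and position $\pi_\tau(f)=f_\tau$.
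- For each type $\tau$ and each corner $\omega\in\{0,1\}^F$, there is a *marker* block of type $\tau$ and position $\omega$.

Let $I$ index all blocks, and let $x\in\mathbb R^I$. Define $g_\tau(x)$ as the mean of $x$ over the markers of type $\tau$. Define $\gamma_f(x)$ as its mean over the markers with $\omega_f=1$ minus its mean over those with $\omega_f=0$. The *affine fit* of $x$ is
$$\hat x_i=g_{\tau(i)}(x)+\sum_{f\in F}\gamma_f(x)\big(\pi_i(f)-\tfrac12\big).$$
We define a bonus $\beta$, a penalty $\psi$, and the full quadratic form $q$:
$$\beta(x)=\sum_f\gamma_f(x)^2,\qquad\psi(x)=\sum_i(x_i-\hat x_i)^2,\qquad q=q_0+\varepsilon\beta-\varepsilon^{-2}\psi.$$

We use three properties.

- **(P1)** $0\le\beta\le1$ on $[0,1]^I$. Indeed, $\gamma_f(x)$ is the mean of $(2x-1)(2\omega_f-1)$ over the markers. The functions $2\omega_f-1$ are orthonormal, so Bessel's inequality applies.
- **(P2)** If $x_i=c_{\tau(i)}+\lambda\pi_i(f)$ for all $i$, then $\psi(x)=0$ and $\beta(x)=\lambda^2$.
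- **(P3)** $\beta(\mathbf 1-x)=\beta(x)$ and $\psi(\mathbf 1-x)=\psi(x)$.

The last two are immediate from the definitions.

**The instance.** Each block $V_i$ with $i\ne0$ has $m$ items. Let $C=m(|I|-1)$ and $|V_0|=n-C$. Write $q(x)=x^\top Mx$ with $M$ symmetric. For distinct $u\in V_i$ and $v\in V_j$, set
$$w_{uv}=\frac{2M_{ij}}{|V_i||V_j|}.$$
The *profile* of a set $X$ is the vector with $x_i=|X\cap V_i|/|V_i|$. Then
$$w(X)=q(x)-\sum_i\frac{M_{ii}x_i}{|V_i|}.$$

We write $\approx$ for equality up to $K(\varepsilon)(1/m+C/n)$, where $K$ depends only on $\varepsilon$. Choose $m$, and then $n$, large enough that all such errors are at most $\varepsilon^2$. In particular $w(X)\approx q(x)$ and $|X|/n\approx x_0$.

By (1), disjoint sets with profiles $x,y$ satisfy $\mathrm{gain}(X,Y)/n\approx\Gamma_q(x,y)$. Here, for any quadratic form $r$,
$$3\Gamma_r(x,y)=(x_0+3y_0)\,r(x)+(3x_0+y_0)\,r(y)-(x_0+y_0)\,r(x+y).$$
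Expanding shows that proportional splits gain nothing:
$$\Gamma_r(\lambda\ell,\lambda'\ell)=0\quad\text{for all }\ell\in\mathbb R^I\text{ and }\lambda,\lambda'\in\mathbb R.\tag{4}$$

**How the lock works.** Any cut can be replaced by one with profile close to $(\pi_i(f))_{i\in I}$, for a suitable $f$, with almost no change on the main blocks. The replacement collects almost the whole bonus and pays no penalty, so an undominated cut must already look like this (Lemma A.2). Each side then essentially misses all markers on one face of the cube. An affine function that vanishes on a face is determined up to scale (Lemma A.3). So only nearly proportional splits of that side avoid the penalty, and (4) applies (Lemma A.4).

### A.2 Auxiliary lemmas

**Lemma A.1.** We have $OPT/n\ge7/3-\varepsilon^2$ on the first instance and $OPT/n\ge1/3-\varepsilon^2$ on the second.

*Proof.* Take the path tree that removes items one at a time: first those of type $2$, then type $0$, then type $1$. Interleave the blocks of type $0$ by giving the $j$th item of $V_i$ the key $j/|V_i|$ and sorting by key. If $S_t$ is the set of the last $t$ items, the advantage equals
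$$\sum_{t=1}^{n-1}w(S_t)-\frac{n-2}3\,w(V).$$
For all but at most $C$ values of $t$, the profile of $S_t$ is $\approx t/n$ on blocks of type $0$, is $1$ on type $1$, and is $0$ on type $2$. By (P2), $\beta$ and $\psi$ vanish on vectors that depend only on the type. Hence the advantage divided by $n$ is
$$\approx\int_0^1q_0(t,1,0)\,dt-\tfrac13q_0(1,1,1).$$
This equals $2+\frac13$ on the first instance and $\frac13$ on the second. ∎

Call a profile $s\in[0,1]^I$ *locked* if
$$\varepsilon(1-\beta(s))+\varepsilon^{-2}\psi(s)=O(\varepsilon^2).\tag{5}$$
Both terms are nonnegative, so a locked profile has $\beta(s)\ge1-O(\varepsilon)$ and $\psi(s)=O(\varepsilon^4)$. By (P3), $\mathbf 1-s$ is then locked too.

**Lemma A.2.** If $(A,B)$ is an undominated cut of $V$ with $C\le|A|\le|B|$, then the profile $z$ of $A$ is locked.

*Proof.* For large $n$ we have $z_0\le2/3$. Round $(z_0,z_1,z_2)$ down to $f\in F$, and set
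$$\kappa=\frac{z_0-f_0}{1-f_0}\le3\varepsilon^2,\qquad z'_i=\kappa+(1-\kappa)\pi_i(f).$$
Then $z'\in[0,1]^I$, $z'_0=z_0$, and $z'_\tau=z_\tau+O(\varepsilon^2)$ for $\tau=1,2$. By (P2), $\psi(z')=0$ and $\beta(z')=1-O(\varepsilon^2)$.

Form $A'$ by taking $\lfloor mz'_i\rfloor$ items from each block $i\ne0$, and then adding items of $V_0$ until $|A'|=|A|$. This is possible because $C\le|A|\le n-C$. The profile of $A'$ is $\approx z'$.

Let $B'=V\setminus A'$. By (P3), each of $w(A')-w(A)$ and $w(B')-w(B)$ equals
$$\varepsilon(1-\beta(z))+\varepsilon^{-2}\psi(z)+O(\varepsilon^2).$$
One of them is nonpositive because the cut is undominated. This gives (5). ∎

**Lemma A.3.** For every locked $s$ there is $\ell\in[0,1]^I$ with the following property. If $0\le x\le s$ and $\psi(x)\le20\varepsilon^2$, then $\|x-\lambda\ell\|_\infty=O(\varepsilon)$ for some $|\lambda|\le1$.

*Proof.* We have $\|s-\hat s\|_\infty=O(\varepsilon)$ and $\|x-\hat x\|_\infty=O(\varepsilon)$. On the markers of one type, the maximum and minimum of $\hat s$ differ by exactly $\sum_f|\gamma_f(s)|$. This sum is therefore at most $1+O(\varepsilon)$. Since $\beta(s)\ge1-O(\varepsilon)$, some $f$ has $|\gamma_f(s)|\ge1-O(\varepsilon)$.

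Suppose $\gamma_f(s)>0$. Take any marker $i$ with $\omega_f=0$. Flipping $\omega_f$ increases $\hat s$ by $\gamma_f(s)$, and the result is at most $1+O(\varepsilon)$. So $s_i=O(\varepsilon)$. It follows that $x_i=O(\varepsilon)$ and $|\hat x_i|=O(\varepsilon)$.

For each type $\tau$, consider the affine function
$$\pi\mapsto g_\tau(x)+\sum_{f'}\gamma_{f'}(x)\big(\pi(f')-\tfrac12\big).$$
Its absolute value is $O(\varepsilon)$ at every corner of the face $\{\pi(f)=0\}$. By convexity, the same bound holds on the whole face. Projecting each position $\pi_i$ onto this face gives
$$\hat x_i=\gamma_f(x)\,\pi_i(f)+O(\varepsilon)\quad\text{for every }i\in I.$$
Take $\ell_i=\pi_i(f)$ and $\lambda=\gamma_f(x)$.

If $\gamma_f(s)<0$, use the opposite face, with $\ell_i=1-\pi_i(f)$ and $\lambda=-\gamma_f(x)$. ∎

**Lemma A.4.** If a set $S$ has a locked profile $s$, then every tree on $S$ has advantage at most $O(\varepsilon n)$.

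*Proof.* Consider a cut of $S$ with profiles $x,y$, so that $x+y=s$. The definition of $\Gamma$ gives
$$3\Gamma_{q_0}\le20s_0,\qquad3\Gamma_\beta\le4,\qquad3\Gamma_\psi\ge s_0\big(\psi(x)+\psi(y)-\psi(s)\big).$$
Since $\psi(s)=O(\varepsilon^4)$, it follows that
$$3\Gamma_q(x,y)\le3\Gamma_{q_0}(x,y)-\varepsilon^{-2}s_0\big(\psi(x)+\psi(y)\big)+O(\varepsilon).$$

If $\psi(x)+\psi(y)\ge20\varepsilon^2$, the right side is at most $O(\varepsilon)$. Otherwise, Lemma A.3 puts $x$ and $y$ within $O(\varepsilon)$ of bounded multiples of the same vector $\ell$. The function $\Gamma_{q_0}$ is a fixed polynomial in six coordinates, so (4) gives $\Gamma_{q_0}(x,y)=O(\varepsilon)$.

Thus every cut of $S$ has gain at most $O(\varepsilon n)$. Theorem 2.1, applied to $S$, finishes the proof. If $|S|<3$, the advantage is zero. ∎

### A.3 Proof of the main theorem

Let $(A,B)$ be the root cut, with $|A|\le|B|$, and let $z$ be the profile of $A$. By (P2) and (P3),
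$$\Gamma_q(z,\mathbf 1-z)=\Gamma_{q_0}(z,\mathbf 1-z)+\tfrac43\big(\varepsilon\beta(z)-\varepsilon^{-2}\psi(z)\big).\tag{6}$$
Expanding the definition gives
$$3\Gamma_{q_0}(z,\mathbf 1-z)=\begin{cases}(2z_1-1)^2-(4z_2-1-2z_0)^2&\text{on the first instance,}\\(\frac12-z_0)^2-(2z_2-\frac12-z_0)^2&\text{on the second.}\end{cases}\tag{7}$$
So the root gain is at most $(1/3+O(\varepsilon))n$ on the first instance and at most $(\delta^2/3+O(\varepsilon))n$ on the second.

**Case 1: the root cut is undominated and $|A|\ge C$.** Both sides have locked profiles by Lemma A.2. By Lemma A.4, the two subtrees add at most $O(\varepsilon n)$ to the advantage. Comparing with Lemma A.1 gives the bounds $1/7+O(\varepsilon)$ and $\delta^2+O(\varepsilon)$.

**Case 2: the root cut has maximum gain on the first instance.** Let $f=(\frac12,1,\frac12)\in F$ and $z'_i=\pi_i(f)$. By (6), (7) and (P2),
$$\Gamma_q(z',\mathbf 1-z')=\tfrac13+\tfrac43\varepsilon.$$
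Some cut has profile $\approx z'$, so $\Gamma_q(z,\mathbf 1-z)\ge\frac13+\frac43\varepsilon-O(\varepsilon^2)$. Since $\Gamma_{q_0}(z,\mathbf 1-z)\le\frac13$, equation (6) shows that $z$ is locked. We conclude as in Case 1.

The realization by unit vectors was given in Section 1.1. ∎

## Appendix B. Prescribed Imbalance

We prove Theorem 2.3. Assume $w(V)=0$. Let $a=\lfloor(1/2-\delta)n\rfloor$ and $b=n-a$. Let $G_a\ge0$ be the maximum gain of a cut with these sizes.

We use the standard decomposition of the weights into a degree part and a remainder:
$$w^\circ_{uv}=w_{uv}-\frac{\deg(u)+\deg(v)}{n-2},$$
$$R(\phi)=\sum_{u<v}w^\circ_{uv}\phi_u\phi_v,\qquad L(\phi)=-\sum_u\frac{\deg(u)}{n-2}\phi_u.$$
All $w^\circ$-degrees vanish and $\deg(V)=0$. So $R$ and $L$ are unchanged when a constant is added to $\phi$. For any set $X$,
$$-w(X,V\setminus X)=2R(1_X)+(n-2|X|)L(1_X).\tag{8}$$
Put $R'=\frac43(n-1)R$, $L'=\frac13n(b-a)L$ and $H=R'+L'$. By (2) and (8), a cut with $|A|=a$ has gain $H(1_A)$.

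**Lemma B.1.** If $\phi\in[0,1]^V$ and $\sum\phi_u=a$, then $H(\phi)\le(1+O(n^{-1/2}))\,G_a$.

*Proof.* Given any set $X$, remove or add uniformly random items until its size is $a$. Averaging the gain gives
$$p_2R'(1_X)+p_1L'(1_X)\le G_a.\tag{9}$$
Here $p_1$ and $p_2$ are the probabilities that an item and a pair, respectively, stay in the side that shrinks. Since $a,b\ge n/3-1$, for large $n$ we have
$$\tfrac1{10}\le p_2\le p_1\le1,\qquad1-p_2=O\big(\big||X|-a\big|/n\big).$$

Complementing $X$ preserves $R'$ and negates $L'$. Divide (9) by $p_1$, do the same for the complement, and add. This gives $R'(1_X)\le10G_a$. Using (9) once more,
$$H(1_X)\le\frac{G_a}{p_1}+\Big(1-\frac{p_2}{p_1}\Big)R'(1_X)\le\Big(1+O\big(\big||X|-a\big|/n\big)\Big)G_a.$$

Now include each $u$ in $X$ independently with probability $\phi_u$. Then $\mathbb E\,H(1_X)=H(\phi)$ and $\mathbb E\big||X|-a\big|\le\sqrt n$. ∎

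**Proof of Theorem 2.3.** Take the ordering from Lemma 1.3, and choose $k$ uniformly from $\{1,\dots,n-1\}$. Define
$$y=1_{P_k}-\frac kn,\qquad\mu=1-\frac{2k}n,\qquad z=\mathbb E[\mu y],\qquad v=\mathbb E[\mu^2]=\frac{n-2}{3n}.$$
By Lemma 1.3 and (8),
$$OPT\le2(n-1)\big(2\,\mathbb E R(y)+nL(z)\big).$$

Let $\xi$ be an independent uniform sign, and put
$$\phi=\frac an+\lambda\Big(\frac z{\sqrt v}+\xi\Big(y-\frac{\mu z}v\Big)\Big),\qquad\lambda=\frac{b-a}{2(n-1)\sqrt v}=\sqrt3\,\delta+o(1).$$
The coordinates of $\phi$ always sum to $a$. Expanding the quadratic form gives $\mathbb E R(y-\mu z/v)=\mathbb E R(y)-R(z)/v$. Hence $\mathbb E R(\phi)=\lambda^2\,\mathbb E R(y)$ and $\mathbb E L(\phi)=\lambda L(z)/\sqrt v$. By the choice of $\lambda$,
$$\mathbb E H(\phi)=\frac{\lambda^2}3\cdot2(n-1)\big(2\,\mathbb E R(y)+nL(z)\big)\ge(\delta^2-o(1))\,OPT.$$

It remains to check that $\phi\in[0,1]^V$. Consider the item $u$ in position $tn$. Let $\sigma=1$ if $u\in P_k$ and $\sigma=-1$ otherwise, so that $y_u=(\sigma+\mu)/2$. Uniformly in $u$ and $k$,
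$$z_u=\tfrac16-t(1-t)+o(1),\qquad y_u-\frac{\mu z_u}v=\frac\sigma2+3\mu\,t(1-t)+o(1).$$

If $\sigma\mu\le0$, the last expression has absolute value at most $\frac12+o(1)$. Otherwise $|\mu|\le|1-2t|$, and $3|1-2t|\,t(1-t)\le\frac1{2\sqrt3}$. Using also $|z_u|\le\frac16+o(1)$, we obtain in both cases
$$\Big|\phi_u-\frac an\Big|\le\Big(1+\frac{\sqrt3}2\Big)\delta+o(1).$$
For $\delta\le1/6$, we have $(1+\sqrt3/2)\,\delta<1/2-\delta$. So $\phi\in[0,1]^V$ for large $n$, and Lemma B.1 finishes the proof. ∎
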